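\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumerate}

\newtheorem{mypro}{Proposition}
\newtheorem{mylem}{Lemma}
\newtheorem{myassu}{Assumption}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\HH}{^{\mathrm H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\JCV}{\mathcal J_{\mathrm{CV}}}
\newcommand{\JAE}{\mathcal J_{\mathrm{AE}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{An Elementary Proof of the Equivalence of Cross-Validated and Asymptotic Cost Functions for MVDR Beamforming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a result of Xie, He, Tong, Li and Xi on minimum variance distortionless response (MVDR) beamforming with $N$ sensors and $L$ samples. It states that, as $N/L\to c$, the leave-one-out cross-validation (LOOCV) cost and its asymptotic estimator (AE) agree uniformly over all positive loading factors. We derive the result from one deterministic inequality that bounds both costs at once. No deterministic equivalent, fixed-point equation or limit theorem of random matrix theory is needed. The proof covers every $c\neq1$ under the original assumptions. For $c=1$ the original statement is false, as an example with $N=L$ shows, and we prove it for loading factors of at least $N^{-1/3}$. A short supplement shows that the relative error also vanishes for $c\ne1$.
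\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{iagonal} loading stabilizes the minimum variance distortionless response (MVDR) beamformer \cite{capon} when the number of samples $L$ is comparable to the dimension $N$. The loading factor can be chosen by minimizing an estimate of the output power. In \cite{mestre}, such an estimate is obtained from random matrix theory (RMT). In \cite{xie}, another is obtained from leave-one-out cross-validation (LOOCV), and the cost of \cite{mestre} reappears as its asymptotic estimator (AE). The main theoretical result there, \cite[Proposition~1]{xie}, asserts that the difference of the two costs vanishes almost surely (a.s.), uniformly in the loading factor.

The argument in \cite{xie} compares the denominators of the two costs through a deterministic equivalent defined by a fixed-point equation. It imports a bound on the largest sample eigenvalue \cite{bai}, a bound on the smallest one \cite[Lemma~1]{couillet}, and the convergence of certain quadratic forms to that equivalent \cite{couillet}. The last two results assume $\limsup N/L<1$, more than eight moments, and a mixing matrix with $O(N)$ columns, so they do not cover the whole model of \cite{xie}. The argument also needs the denominators to stay away from zero, which fails for small loading when $N\ge L$.

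We know of no other proof of this result. The closest work concerns LOOCV and generalized cross-validation \cite{golub} for ridge regression. In \cite{hastie}, they are compared on compact intervals of positive penalties. In \cite{patil}, zero and negative penalties are admitted, and in \cite{shinkyu} misspecified models are treated. The latter two analyses take a square mixing matrix and obtain uniformity from equicontinuity and bounds on the spectral edges.

This paper starts from the observation that the denominators need not be compared at all. With the normalization of \cite{xie}, each cost tends to zero by itself, and a crude bound suffices to show it. The results are the following.
\begin{itemize}
\item We prove \cite[Proposition~1]{xie}, with its assumptions and its full range of loading factors, for every limit $c\ne1$ of $N/L$. Only classical scalar probability inequalities are quoted. The largest sample eigenvalue is never used. The smallest is used only for $c<1$, and the bound needed is proved here.
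\item We show that the statement fails for $N=L$, so it cannot be proved as printed for $c=1$. We prove it in that case after removing loading factors below $N^{-1/3}$.
\item As a supplement, we show that the relative error vanishes uniformly for $c\neq1$. This conclusion is independent of the normalization.
\end{itemize}

Section II recalls the model and the two costs. Section III states the results, Section IV gives the counterexample, and Section V concludes. The main proof is Appendix A, and the supplement is Appendix B.

\section{Problem Formulation}
\subsection{Mathematical Model}
The steering vector $\m s\in\mathbb C^N$ is deterministic, with $\|\m s\|^2=N$. The training samples are
\[
\m x_l=\m A\m e_l,\qquad l=1,\dots,L,
\]
where $\m A\in\mathbb C^{N\times M}$ is deterministic and $M\ge N$ is arbitrary. Their covariance matrix is $\m R=\m A\m A\HH$. We regard $L$ and $M$ as functions of $N$ and keep the hypotheses of \cite{xie}.

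\begin{myassu}\label{as}
\begin{enumerate}[(1)]
\item The entries of $\m e_1,\dots,\m e_L$ are i.i.d.\ complex variables with mean zero, variance one and finite eighth moment.
\item $N/L\to c\in(0,\infty)$.
\item For some constants $C_\pm>0$ and all large $N$, we have $C_-\m I\preceq\m R\preceq C_+\m I$.
\end{enumerate}
\end{myassu}

Throughout, $C$ is a constant independent of $N$ whose value may change from line to line.

\subsection{Cost Functions}
Let $\m X=[\m x_1,\dots,\m x_L]$, $\m S=\m X\m X\HH/L$ and $\m S_l=\m S-\m x_l\m x_l\HH/L$. For a loading factor $\alpha>0$, put
\begin{align*}
\m Q&=(\m S+\alpha\m I)^{-1}, & \m w&=\m Q\m s/(\m s\HH\m Q\m s),\\
\m Q_l&=(\m S_l+\alpha\m I)^{-1}, & \m w_l&=\m Q_l\m s/(\m s\HH\m Q_l\m s).
\end{align*}
With $h=1-\Tr(\m S\m Q)/L$, the costs in \cite[(20), (31), (33)]{xie} are
\begin{equation}\label{costs}
\JCV(\alpha)=\frac1L\sum_{l=1}^L|\m w_l\HH\m x_l|^2,\qquad
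\JAE(\alpha)=\frac{\m w\HH\m S\m w}{h^2}.
\end{equation}

We rederive the shortcut formula of \cite{xie}. The matrix inversion lemma gives
\begin{equation}\label{gamma}
\gamma_l\triangleq1-\tfrac1L\m x_l\HH\m Q\m x_l
=\bigl(1+\tfrac1L\m x_l\HH\m Q_l\m x_l\bigr)^{-1},
\end{equation}
together with $\m Q_l\m x_l=\m Q\m x_l/\gamma_l$ and
\begin{equation}\label{sm}
\m Q_l-\m Q=\frac{\m Q\m x_l\m x_l\HH\m Q}{L\gamma_l}
=\frac{\gamma_l}{L}\m Q_l\m x_l\m x_l\HH\m Q_l .
\end{equation}
Hence $\m w_l\HH\m x_l=\m w\HH\m x_l/g_l$, where
\begin{equation}\label{g}
g_l\triangleq\gamma_l\frac{\m s\HH\m Q_l\m s}{\m s\HH\m Q\m s}
=\gamma_l+\frac{|\m s\HH\m Q\m x_l|^2}{L\,\m s\HH\m Q\m s}\ \ge\ \gamma_l .
\end{equation}
Note also that $h=\frac1L\sum_l\gamma_l$. In terms of the output vector $\m r=\m X\HH\m w$, the costs become
\begin{equation}\label{short}
\JCV=\frac1L\sum_{l=1}^L\frac{|r_l|^2}{g_l^2},\qquad
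\JAE=\frac1L\sum_{l=1}^L\frac{|r_l|^2}{h^2}.
\end{equation}

\section{Equivalence of the LOOCV and AE Costs: Identity Target}
\subsection{Asymptotic Equivalence}
The main result is the following.

\begin{mypro}\label{main}
Under Assumption \ref{as} with $c\ne1$,
\begin{equation}\label{claim}
\sup_{\alpha\in(0,\infty)}|\JCV(\alpha)-\JAE(\alpha)|\xrightarrow{a.s.}0 .
\end{equation}
For $c=1$, (\ref{claim}) holds with the supremum over $\alpha\ge N^{-1/3}$.
\end{mypro}

\emph{Proof}: See Appendix \ref{appA}. \done

Statement (\ref{claim}) depends on the scale of $\m s$. The next one does not. It is not used in proving Proposition \ref{main}.

\begin{mypro}\label{rel}
Under Assumption \ref{as} with $c\neq1$, there are random variables $\varepsilon_N\xrightarrow{a.s.}0$ such that
\[
|\JCV(\alpha)-\JAE(\alpha)|\le\varepsilon_N\JAE(\alpha)\quad\text{for all }\alpha>0 .
\]
For $c=1$, the same holds on $[\alpha_0,\infty)$ for each fixed $\alpha_0>0$.
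\end{mypro}

\emph{Proof}: See Appendix \ref{appB}. \done

\subsection{Remarks}
\emph{Remark 1}: The only delicate range in (\ref{claim}) is $\alpha\to0$. For $c<1$, the denominators in (\ref{short}) stay away from zero. For $c>1$, they vanish like $\alpha^2$, but so do the numerators. This cancellation is familiar from minimum-norm regression \cite[Sec.~7]{hastie}. We expose it through the sidelobe canceller form of the beamformer \cite{griffiths}.

\emph{Remark 2}: The two lemmas in Appendix \ref{appA} are facts of a standard kind. They are proved in order to cover eight moments and arbitrary $M$. Versions of Lemma \ref{edge} under other hypotheses appear in \cite{couillet,yaskov,chafai}. Its proof below uses the barrier method of \cite{bss}, in the randomized form of \cite{sv}.

\section{Counterexample for $N=L$}
Let $N=L=M$ and $\m A=\m I$, with standard circular complex Gaussian samples. Assumption \ref{as} holds with $c=1$. Almost surely, $\m X$ is invertible and, by Cramer's rule, no entry of $\bm\zeta=\m X^{-1}\m s$ is zero.

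Fix $N$ and let $\alpha\to0$. Then $\m Q\to L(\m X\m X\HH)^{-1}$, so
\[
\gamma_l\to0,\quad h\to0,\quad \m r\to\frac{\bm\zeta}{\|\bm\zeta\|^2},\quad
g_l\to\frac{|\zeta_l|^2}{\|\bm\zeta\|^2}.
\]
By (\ref{short}), $\JCV(\alpha)\to\frac1L\sum_l|\zeta_l|^{-2}<\infty$, whereas $\JAE(\alpha)\to\infty$. The supremum in (\ref{claim}) is therefore a.s.\ infinite for every $N$.

\emph{Remark 3}: A preliminary form of the AE, \cite[(32)]{xie}, has $\frac1L\sum_lg_l$ in place of $h$. Both propositions hold for it with the same proofs, and it also fails in this example. Its limit as $\alpha\to0$ is $N/\|\bm\zeta\|^2$. By unitary invariance, this is distributed as the squared distance from one row of $\m X$ to the span of the others, which is exponential with mean one. The ratio of the two limiting costs is $(\frac1L\sum_l|\zeta_l|^2)(\frac1L\sum_l|\zeta_l|^{-2})$. As the direction of $\bm\zeta$ is uniform, we may replace the $\zeta_l$ in this ratio by i.i.d.\ complex Gaussians $\xi_l$. Since $\E|\xi_l|^{-2}=\infty$, the ratio diverges in probability, and hence so does the difference.

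\section{Conclusion}
The uniform equivalence of the LOOCV and AE costs follows from a common upper bound, without RMT limit theorems. It holds over all positive loading factors whenever $c\ne1$, in both the absolute and the relative sense. For $c=1$, some lower limit on the loading factor is necessary in general. We have not tried to find the smallest admissible one.

\appendices
\section{Proof of Proposition \ref{main}}\label{appA}
Both costs are nonnegative, so it suffices to show that $\bar{\mathcal J}=\max(\JCV,\JAE)$ tends to zero uniformly. We first bound it by quantities that do not involve $\alpha$. Define
\[
\m d=\m X\HH\m s/N,\quad \m Y=(\m I-\m s\m s\HH/N)\m X,\quad \m G=\m Y\HH\m Y/L,
\]
\[
D=\|\m d\|^2/L,\quad b=\max_l\|\m x_l\|^2/L,\quad
\lambda=\min_l\lambda_{\min}(\m S_l).
\]
Write $\m w=\m s/N+\m v$ with $\m v\perp\m s$, so that $\m r=\m d+\m Y\HH\m v$. The vector $(\m S+\alpha\m I)\m w$ is parallel to $\m s$. Projecting it onto $\m s^\perp$ gives $\m Y\m r/L+\alpha\m v=\m 0$, and eliminating $\m v$ yields
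\[
\m r=\alpha(\m G+\alpha\m I)^{-1}\m d .
\]
In (\ref{short}), $h$ and all the $g_l$ are at least $\min_l\gamma_l$. By (\ref{gamma}), we obtain the key inequality
\begin{equation}\label{key}
\sqrt{\bar{\mathcal J}(\alpha)}\le\Bigl(1+\frac b{\alpha+\lambda}\Bigr)
\frac{\|\alpha(\m G+\alpha\m I)^{-1}\m d\|}{\sqrt L}.
\end{equation}
The last factor is at most $\sqrt D$. If $\m G$ is invertible, it is also at most $\alpha\sqrt K$, where $K=\|\m G^{-1}\m d\|^2/L$. Thus
\begin{align}
\sqrt{\bar{\mathcal J}(\alpha)}&\le\bigl(1+b/(\alpha+\lambda)\bigr)\sqrt D,\label{key1}\\
\sqrt{\bar{\mathcal J}(\alpha)}&\le\sqrt D+b\sqrt K.\label{key2}
\end{align}
It remains to show that $b$ is bounded, that $D\to0$, that $\lambda$ stays away from zero if $c<1$, and that $K\to0$ if $c>1$.

\begin{mylem}\label{mom}
Let $\m u$ be a unit vector and $\m 0\preceq\m B\preceq\m I$ a matrix, both independent of $\m x_l$. For every $\varepsilon>0$,
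\begin{gather}
\E|\m u\HH\m x_l|^8\le C,\label{lin}\\
P\bigl(|\m x_l\HH\m B\m x_l-\Tr(\m R\m B)|>\varepsilon N\bigr)\le C_\varepsilon N^{-3}.\label{quad}
\end{gather}
\end{mylem}

\emph{Proof}: Condition on $\m u$ and $\m B$, and denote the entries of $\m e_l$ by $e_i$. Write $\|\xi\|_8=(\E|\xi|^8)^{1/8}$. Burkholder's inequality \cite{burkholder}, followed by Minkowski's, gives $\|\sum_i\xi_i\|_8^2\le C\sum_i\|\xi_i\|_8^2$ for martingale differences $\xi_i$. This proves (\ref{lin}).

The matrix $\m F=\m A\HH\m B\m A$ has norm at most $C_+$ and rank at most $N$, so $\sum_{i,j}|F_{ij}|^2\le CN$. The deviation in (\ref{quad}) equals
\[
2\,\mathrm{Re}\sum_i\bar e_i\sum_{j<i}F_{ij}e_j+\sum_iF_{ii}(|e_i|^2-1).
\]
Applying the same inequality twice bounds the eighth moment of the first term by $CN^4$. Its modulus therefore exceeds $\varepsilon N/2$ with probability $O(N^{-4})$. For the second term, use the Fuk--Nagaev inequality \cite{nagaev}: for independent centered real variables $\xi_i$ and an absolute constant $C$,
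\[
P\Bigl(\Bigl|\sum_i\xi_i\Bigr|\ge t\Bigr)\le\frac{C\sum_i\E\xi_i^4}{t^4}
+2\exp\Bigl(\frac{-t^2}{C\sum_i\E\xi_i^2}\Bigr).
\]
Here both sums of moments are $O(N)$, and $t=\varepsilon N/2$. \done

By (\ref{quad}), a union bound over $l$ and the Borel--Cantelli lemma, $b=O(1)$ a.s. Next, suppose that for each $l$ the unit vector $\m u_l$ is independent of $\m x_l$. Then
\begin{equation}\label{Z}
Z\triangleq\frac1L\sum_{l=1}^L|\m u_l\HH\m x_l|^2=o(N^{1/3})\quad\text{a.s.}
\end{equation}
Indeed, $\E Z^4\le C$ by (\ref{lin}) and convexity, so $P(Z>\varepsilon N^{1/3})=O(N^{-4/3})$ is summable. The choice $\m u_l=\m s/\sqrt N$ gives $Z=ND$, and hence $D=o(N^{-2/3})$ a.s.

\subsection{The Case $c=1$}
For $\alpha\ge N^{-1/3}$, the right side of (\ref{key1}) is at most $(1+bN^{1/3})\sqrt D$, which tends to zero a.s.

\subsection{The Case $c>1$}
Let $V_l$ be the span of $\m s$ and $\{\m x_i\}_{i\ne l}$, and let $\m P_l$ be the orthogonal projector onto $V_l^\perp$. It is independent of $\m x_l$ and has rank at least $N-L$. Put $\kappa=C_-(c-1)/2$. By (\ref{quad}) and a union bound, a.s.\ for all large $N$,
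\begin{equation}\label{dist}
\m x_l\HH\m P_l\m x_l\ge\kappa L\quad\text{for all }l .
\end{equation}
In particular, $\m s,\m x_1,\dots,\m x_L$ are linearly independent and $\m G$ is invertible. Put
\[
\bm\beta=(\m Y\HH\m Y)^{-1}\m d,\qquad \m z=\m s/N-\m Y\bm\beta .
\]
Then $K=L\|\bm\beta\|^2$. The weight $\m z$ satisfies $\m s\HH\m z=1$ and $\m X\HH\m z=\m 0$, and
\begin{equation}\label{znorm}
\|\m z\|^2=1/N+\bm\beta\HH\m d\le1/N+\sqrt{KD}.
\end{equation}

The projection $\m z_l=\m z-\m P_l\m z$ is the unique vector of $V_l$ with $\m s\HH\m z_l=1$ and $\m x_i\HH\m z_l=0$ for $i\ne l$. This description does not involve $\m x_l$. We use it to define $\m u_l=\m z_l/\|\m z_l\|$, taking $\m u_l=\m s/\sqrt N$ if no such vector exists. Then (\ref{Z}) applies to these $\m u_l$.

Since $\m P_l\m z=-\beta_l\m P_l\m x_l$ and $\m x_l\HH\m z=0$, we have
\[
\beta_l\,\m x_l\HH\m P_l\m x_l=\m x_l\HH\m z_l .
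\]
By (\ref{dist}) and $\|\m z_l\|\le\|\m z\|$, it follows that $\kappa L|\beta_l|\le|\m u_l\HH\m x_l|\,\|\m z\|$. Squaring, averaging over $l$ and using (\ref{znorm}), we get
\[
\kappa^2K\le\frac ZN+Z\sqrt{KD}
\le\frac ZN+\frac{\kappa^2K}2+\frac{Z^2D}{2\kappa^2}.
\]
As $Z=o(N^{1/3})$ and $D=o(N^{-2/3})$, this forces $K\to0$ a.s. Now (\ref{key2}) gives (\ref{claim}).

\subsection{The Case $c<1$}
Here (\ref{claim}) follows at once from (\ref{key1}) and the next lemma.

\begin{mylem}\label{edge}
If $c<1$, there is a constant $a>0$ such that $\lambda\ge a$ a.s.\ for all large $N$.
\end{mylem}

\emph{Proof}: Replacing $\m A$ by $\m R^{-1/2}\m A$, we may assume $\m R=\m I$. Let $\m W_k=\sum_{i\le k}\m x_i\m x_i\HH$. By a union bound over $l$, it suffices to show that $\lambda_{\min}(\m W_{L-1})\ge aL$ with probability $1-O(N^{-3})$.

Put $m=\lfloor(N+L)/2\rfloor$, and fix a constant $\mu>0$ such that $m-N\ge2m/\mu$ for large $N$. Let $\theta_k$ be the unique number below $\lambda_{\min}(\m W_k)$ with
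\[
\Tr(\m W_k-\theta_k\m I)^{-1}=\mu .
\]
The sequence $\theta_k$ is nondecreasing. We show that $\theta_m$ is not far below zero and that $\theta_k$ then grows linearly.

\emph{Step 1}: Fix $t>0$. Let $\bm\Psi=(\m W_m+tN\m I)^{-1}$, let $\bm\Psi_i$ be the same matrix with $\m x_i$ omitted, and let $q_i=\m x_i\HH\bm\Psi_i\m x_i$. As in (\ref{gamma}),
\[
\sum_{i\le m}\frac1{1+q_i}=m-\Tr(\m W_m\bm\Psi)\ge m-N\ge\frac{2m}\mu .
\]
Each term is at most one, so $1+q_i\le\mu$ for at least $m/\mu$ indices. If $\theta_m<-tN$, then $\Tr\bm\Psi_i\ge\Tr\bm\Psi>\mu$, and all these indices satisfy $\Tr\bm\Psi_i-q_i>1$. For a given $i$, the last event has probability $O(N^{-3})$, by (\ref{quad}) with $\m B=tN\bm\Psi_i$. Markov's inequality for the number of such events gives
\begin{equation}\label{start}
P(\theta_m<-tN)=O(N^{-3}).
\end{equation}

\emph{Step 2}: Condition on $\m x_1,\dots,\m x_k$, and write $\m x=\m x_{k+1}$ and $\bm\Phi=(\m W_k-\theta_k\m I)^{-1}$. Expanding in eigenvectors, (\ref{lin}) gives $\E(\m x\HH\bm\Phi^2\m x)^2\le C(\Tr\bm\Phi^2)^2$. By the Paley--Zygmund inequality, the first of the events
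\[
\m x\HH\bm\Phi^2\m x\ge\tfrac12\Tr\bm\Phi^2,\qquad \m x\HH\bm\Phi\m x\le\mu/p
\]
has probability at least $2p$, for a constant $p>0$. By Markov's inequality, both hold with probability at least $p$.

Let $\eta=1/(4+8\mu/p)$ and $\tilde{\bm\Phi}=(\m W_k-(\theta_k+\eta)\m I)^{-1}$. Since $\eta\|\bm\Phi\|\le\eta\mu\le1/2$, the two commuting matrices satisfy $\bm\Phi\preceq\tilde{\bm\Phi}\preceq2\bm\Phi$. When both events hold, the matrix inversion lemma gives
\begin{align*}
&\Tr\bigl(\m W_{k+1}-(\theta_k+\eta)\m I\bigr)^{-1}\\
&\qquad=\mu+\eta\Tr(\bm\Phi\tilde{\bm\Phi})
-\frac{\m x\HH\tilde{\bm\Phi}^2\m x}{1+\m x\HH\tilde{\bm\Phi}\m x}\\
&\qquad\le\mu+\Bigl(2\eta-\frac1{2+4\mu/p}\Bigr)\Tr\bm\Phi^2=\mu .
\end{align*}
Thus $\theta_{k+1}\ge\theta_k+\eta$ with conditional probability at least $p$.

By the Azuma--Hoeffding inequality, this increase occurs in at least $pn/2$ of the $n=L-1-m$ steps after $m$, except with probability $e^{-p^2n/8}$. Combining this with (\ref{start}),
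\[
\lambda_{\min}(\m W_{L-1})>\theta_{L-1}\ge\eta pn/2-tN
\]
with probability $1-O(N^{-3})$. Here $n/L\to(1-c)/2>0$, and $\eta$ and $p$ do not depend on $t$. A small enough $t$ proves the lemma, and with it Proposition \ref{main}. \done

\section{Proof of Proposition \ref{rel}}\label{appB}
Take $a$ from Lemma \ref{edge} if $c<1$, and $a=0$ otherwise. Put $\sigma=\alpha+a$. Let the columns of $\m U$ be an orthonormal basis of $\m s^\perp$, and define
\[
\m Q_l'=\m U(\m U\HH\m S_l\m U+\alpha\m I)^{-1}\m U\HH
=\m Q_l-\frac{\m Q_l\m s\m s\HH\m Q_l}{\m s\HH\m Q_l\m s}.
\]
The two expressions agree because both annihilate $\m s$ and map $(\m S_l+\alpha\m I)\m U$ to $\m U$. From (\ref{gamma})--(\ref{g}),
\begin{equation}\label{inv}
\frac1{\gamma_l}=1+\frac{\m x_l\HH\m Q_l\m x_l}L,\qquad
\frac1{g_l}=1+\frac{\m x_l\HH\m Q_l'\m x_l}L .
\end{equation}

Condition on the samples other than $\m x_l$, and suppose that $\lambda_{\min}(\m S_l)\ge a$. Let $\m B(\alpha)$ be $\sigma\m Q_l$ or $\sigma\m Q_l'$. It lies between $\m 0$ and $\m I$, is nondecreasing in $\alpha$, and extends continuously to $[0,\infty]$. As in the proof of the Glivenko--Cantelli theorem, choose at most $C_+/\varepsilon+2$ points, including $0$ and $\infty$, such that $\Tr(\m R\m B)$ grows by at most $\varepsilon N$ between neighbors. Applying (\ref{quad}) at these points and monotonicity between them gives
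\[
\sup_{\alpha>0}|\m x_l\HH\m B(\alpha)\m x_l-\Tr(\m R\m B(\alpha))|\le2\varepsilon N
\]
with probability $1-O(N^{-3})$.

The matrices $\sigma(\m Q_l-\m Q)$ and $\sigma(\m Q_l-\m Q_l')$ have rank at most one and lie between $\m 0$ and $\m I$. Their traces against $\m R$ thus lie in $[0,C_+]$. By (\ref{inv}), a union bound and the Borel--Cantelli lemma, a.s.\ and uniformly in $l$ and $\alpha$,
\[
\frac\sigma{\gamma_l}=\tau+o(1),\quad \frac\sigma{g_l}=\tau+o(1),\quad
\tau\triangleq\sigma+\frac{\sigma\Tr(\m R\m Q)}L .
\]

Finally, $\tau$ is bounded away from zero. If $c<1$, then $\tau\ge a$. If $c=1$, then $\tau\ge\alpha_0$ on the stated range. If $c>1$, then $\alpha\m Q$ dominates the projector onto the null space of $\m S$, so $\tau\ge C_-(N-L)/L$. Therefore every $g_l$, every $\gamma_l$, and the average $h$ of the $\gamma_l$ equal $(1+o(1))\sigma/\tau$ uniformly. Substituting into (\ref{short}) finishes the proof. \done

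\end{document}
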